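# Sharp loading estimation for tensor factor adjustment with non-Gaussian pervasive noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a tensor factor model with correlated specific components, principal component and projected estimators of the loadings have a bias that persists as the sample grows. We determine how far this bias can be reduced when the samples are independent and the factors are non-Gaussian. Let $p$ be the number of tensor entries, and let every one-dimensional projection of a specific component have $L^q$ norm at most $\sigma$, where $q\ge2$. A characteristic function estimator lowers the normalised squared bias from $(\sigma^2/p)^2$ to $(\sigma^2/p)^{q+1}$ and keeps the optimal sampling error. A matching lower bound holds for infinitely divisible factors with $q+1$ moments. A polynomial-time estimator attains $(\sigma^2/p)^q$, and it removes the bias entirely under light tails. The specific components may have arbitrarily dependent entries, nonzero means and different distributions in different classes.

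**KEYWORDS:** characteristic function, factor adjustment, minimax rate, non-Gaussian factors, tensor factor model

## 1 | INTRODUCTION

Images, medical scans and multiway panels are recorded as tensors whose entries often outnumber the observations. Tucker factor models describe such data through a small latent tensor and one loading matrix per mode (Barigozzi et al., 2023; Chen et al., 2022; Han et al., 2024; Yu et al., 2022). Any later use of the model depends on the accuracy of the estimated loadings.

Li et al. (2024) used this model to remove pervasive noises from images before classification. For $n$ tensors of size $p_1\times\dots\times p_D$ and $p=\prod_dp_d$, their Theorem 1 states that mode-wise principal component analysis (PCA) satisfies

$$\|\hat U_d-U_dH_d\|_F^2=O_p\Big(\frac1{p_d}+\frac{p_d^2}{np}\Big)\tag{1}$$

for an orthogonal $H_d$. The first term does not decrease with $n$, and we call it the *bias floor*. Projection lowers the floor. For $D=2$, Yu et al. (2022, Corollary 3.1) obtained $p_d/p^2+p_d^2/(np)+1/(n^2p_d)$, and Barigozzi et al. (2023) extended the method to tensors. To our knowledge, $p_d/p^2$ is the smallest floor available for independent samples with general weakly correlated noise. Results without a floor use serially correlated factors (Chang et al., 2026; Han et al., 2024) or restrictions such as independent noise entries (Agterberg & Zhang, 2024). Neither suits independent images with structured class-specific patterns.

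In this paper, we show that the floor $p_d/p^2$ is unavoidable for Gaussian factors but can be beaten for non-Gaussian ones. When $\sigma$ is bounded, we replace (1) by

$$O_p\Big(\frac{p_d}{p^{\,q+1}}+\frac{p_d^2}{np}\Big).\tag{2}$$

This improves on projection even when only second moments exist. We prove that the exponent $q+1$ is sharp. Under light tails, we characterise the factor distributions for which the floor vanishes. The results also allow $\sigma^2$ to be a small constant multiple of $p$, where PCA and projection can be inconsistent.

Several ingredients come from earlier work. Identification through non-Gaussianity goes back to Geary (1942) and Reiersøl (1950). Blanchard et al. (2006) used it with Gaussian noise, and Bonhomme and Robin (2009) with restricted dependence among the errors. Derivatives of the log characteristic function appear in Yeredor (2000) and Goyal et al. (2014), cross-multiplied characteristic function contrasts in Gassiat et al. (2022), and robust estimation by empirical characteristic functions in Bahmani (2021). Mackey et al. (2018) and Jin et al. (2025) showed that non-Gaussianity permits higher-order bias reduction in partially linear regression. Eliminating a nuisance through zeros of a transform is also an existing idea (see, e.g., Xiao et al., 2026), and we claim no novelty for it or for its contour form. Our contribution is the sharp dependence of the loading error on $n$, the dimensions, $\sigma$ and $q$.

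### 1.1 | Notations and definitions

The mode-$d$ matricisation of a tensor $\mathcal X$ is $\mathcal X^{(d)}$, and $\times_d$ is the mode-$d$ product. We write $\|\cdot\|$ for the Euclidean or operator norm, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, $s_j(\cdot)$ for the $j$th largest singular value, $\partial_v$ for the derivative along $v$, and $\iota=\sqrt{-1}$.

**Loss:** Let $\rho(B,A)=\min_H\|B-AH\|_F$, with the minimum over orthogonal $H$. This is a pseudometric. If $A$ and $\hat A$ have $j$ orthonormal columns, their principal angles give the first inequality in

$$\rho(\hat A,A)\le\sqrt2\,\|(I-AA^{\mathsf T})\hat A\|_F\le\sqrt2\,\|(I-AA^{\mathsf T})B\|_F/s_j(B).\tag{3}$$

The second follows from the singular value decomposition when $\hat A$ consists of the $j$ leading left singular vectors of $B$.

**Differences:** For a fixed integer $k\ge1$, let $\Delta_{a,b}F=\sum_{l=0}^k(-1)^l\binom klF(a+lb)$. The points at which $F$ is evaluated are called nodes.

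## 2 | TENSOR FACTOR MODEL WITH NON-GAUSSIAN FACTORS

### 2.1 | Model setup

Following Li et al. (2024), we pool all classes and observe

$$\mathcal X_i=\mathcal G_i\times_1U_1\times_2\dots\times_DU_D+\mathcal S_i,\qquad i=1,\dots,n,$$

where $U_d\in\mathbb R^{p_d\times r_d}$ and $U_d^{\mathsf T}U_d=p_dI_{r_d}$. The order $D$ and the ranks are fixed and known. Put $r=\prod_dr_d$, $A_d=U_d/\sqrt{p_d}$, $A=\bigotimes_mA_m$ and $A_{-d}=\bigotimes_{m\ne d}A_m$. With $g_i=\operatorname{vec}\mathcal G_i$ and $e_i=\operatorname{vec}\mathcal S_i/\sqrt p$, the model is

$$y_i:=\operatorname{vec}\mathcal X_i/\sqrt p=Ag_i+e_i.$$

Fix the mode $d$ to be estimated.

**Assumption 1.** All the $\mathcal G_i$ and $\mathcal S_i$ are mutually independent. The $\mathcal G_i$ are copies of a tensor $\mathcal G$ whose distribution does not depend on $n$. The vector $g=\operatorname{vec}\mathcal G$ has mean zero and finite covariance $\Gamma$, and $\mathbb E\,\mathcal G^{(m)}\mathcal G^{(m)\mathsf T}$ is nonsingular for every mode $m$.

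**Assumption 2.** There are fixed real numbers $q\ge2$ and $K\ge1$, and numbers $0<\sigma^2\le\tau_d\le Kp$, such that for all $i$ and all unit vectors $x,x'$,

$$\mathbb E|x^{\mathsf T}\operatorname{vec}\mathcal S_i|^q\le\sigma^q,\qquad\mathbb E\|\mathcal S_i^{(d)}x'\|^2\le\tau_d,\qquad\mathbb E\|\mathcal S_i\|_F^2\le Kp.$$

One can always take $\tau_d=\min(p_d\sigma^2,Kp)$. The next assumption is used only where stated.

**Assumption 3.** The vector $g$ is sub-Gaussian, that is, $\mathbb Ee^{t^{\mathsf T}g}\le e^{C_g\|t\|^2}$ for all $t\in\mathbb R^r$. For all $i$ and unit $x,x'$, we have $\mathbb E\exp(|x^{\mathsf T}\operatorname{vec}\mathcal S_i|/\sigma)\le2$ and $\mathbb E\|\mathcal S_i^{(d)}x'\|^4\le\tau_d^2$.

The rates are expressed through

$$\epsilon=\frac{\sigma}{\sqrt p},\qquad\eta=\sqrt{\frac{\tau_d}{np}},\qquad\text{so that}\quad\frac{\epsilon}{\sqrt n}\le\eta\le\sqrt{\frac Kn}.$$

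Let $\phi$ be the characteristic function of $g$, and let $\psi=\log\phi$ near the origin. We identify vectors in $\mathbb R^r$ with their $r_d\times(r/r_d)$ matricisations.

**Definition.** A vector $v\in\mathbb R^r$ is a *Gaussian direction* if $\partial_v\psi$ equals a polynomial near the origin. Mode $d$ is *Gaussian* if there is a unit $u\in\mathbb R^{r_d}$ such that $uw^{\mathsf T}$ is a Gaussian direction for every $w\in\mathbb R^{r/r_d}$. Otherwise it is *non-Gaussian*.

By Marcinkiewicz's theorem, a characteristic function that equals the exponential of a polynomial near zero is normal (Lukacs, 1970, Chapter 7). Hence mode $d$ is non-Gaussian whenever no $u^{\mathsf T}\mathcal G^{(d)}$ with $u\ne0$ is a normal vector. By Cramér's decomposition theorem, this covers independent non-normal entries, including the uniform factors in the experiments of Li et al. (2024).

### 2.2 | Projection and minimum contrast estimation

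Average $y_iy_i^{\mathsf T}1(\|y_i\|\le n^{1/4})$ over odd $i$, and view the result $\tilde\Sigma$ as a $p_1\times\dots\times p_D\times p$ tensor. Let $\tilde A_m$ contain the $r_m$ leading left singular vectors of $\tilde\Sigma^{(m)}$. This pilot is a truncated, lag-zero version of the outer-product unfolding of Chen et al. (2022). Form the Kronecker products $\tilde A$ and $\tilde A_{-d}$ as before. For even $i$, compute

$$f_i=\tilde A^{\mathsf T}y_i,\qquad Z_i=p^{-1/2}\mathcal X_i^{(d)}\tilde A_{-d}.$$

Below, $\operatorname{avg}$ is the average over even $i$. For $t\in\mathbb R^r$ and $V\in\mathbb R^{p_d\times(r/r_d)}$, put

$$\hat\varphi_V(t)=\operatorname{avg}\exp\{\iota t^{\mathsf T}f_i+\iota\langle V,Z_i\rangle\}.$$

If $A_d^{\mathsf T}V=0$, the factor cancels from the population version of $\hat\varphi_V/\hat\varphi_0$. The logarithm of what remains has small high-order differences in $t$.

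To use this without division, let $\Pi_0(F)$ and $\Pi_1(F)$ be the products of $F(a+lb)^{\binom kl}$ over even and odd $l\in\{0,\dots,k\}$, respectively. Define

$$\mathcal C_{a,b}(F,F')=\Pi_0(F)\Pi_1(F')-\Pi_1(F)\Pi_0(F').$$

With $h=8\epsilon+\min(\sqrt n\,\eta,\sqrt\eta)$, the contrast is

$$\mathcal Q(B)=\sup\big\{|\mathcal C_{a,b}(\hat\varphi_V,\hat\varphi_0)|:\ \|a\|,\|b\|\le1,\ B^{\mathsf T}V=0,\ \|V\|_F\le1/h\big\}.$$

It is continuous on the compact set of $p_d\times r_d$ matrices with orthonormal columns. Let $\hat A_d$ be a measurable minimiser, and set $\hat U_d=\sqrt{p_d}\hat A_d$.

### 2.3 | Spectral estimation

The second estimator needs neither $\sigma$ nor $\tau_d$. For $z\in\mathbb C^r$, let

$$\hat M(z)=\operatorname{avg}e^{z^{\mathsf T}f_i},\qquad\hat\Psi(z)=\operatorname{avg}\big(Z_ie^{z^{\mathsf T}f_i}\big)/\hat M(z).$$

For $a,b\in\mathbb R^r$, the *difference filter* and the *contour filter* are, respectively,

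$$\Lambda_{a,b}F=2^{-k}\Delta_{a,b}F(\iota\,\cdot)\qquad\text{and}\qquad\Lambda_{a,b}F=\frac1N\sum_{l=1}^N\omega^lF(a+\omega^lb),$$

where $N=\lceil\log n\rceil$ and $\omega=e^{2\pi\iota/N}$. In both, the absolute weights sum to one.

Choose one of the two filters. At level $J$, take all pairs $a,b\in J^{-1}\mathbb Z^r$ with norms at most $J$ for which $|\hat M|\ge1/J$ at every node. Place the real and imaginary parts of the matrices $\Lambda_{a,b}\hat\Psi$ side by side to form $\hat B_J$.

Stop at the first $J\le n$ with $s_{r_d}(\hat B_J)\ge1/J$. Let $\check U_d$ be $\sqrt{p_d}$ times the $r_d$ leading left singular vectors of that matrix. If no level qualifies, return $\sqrt{p_d}\tilde A_d$. For fixed ranks, the number of arithmetic operations is polynomial in $n$ and $p$.

### 2.4 | Theoretical results

Limits are taken as $n\to\infty$. The dimensions, the loadings, $\sigma$, $\tau_d$ and the laws of the $\mathcal S_i$ may vary arbitrarily with $n$, so the upper bounds are uniform over them. The positive constants $c$, $C$ and $\epsilon_0$ depend only on the law of $\mathcal G$ and on $K,q,k$. Technical lemmas and proofs are in Appendices A and B.

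**Theorem 1 (Convergence of factor loading matrices).** *Suppose Assumptions 1 and 2 hold, mode $d$ is non-Gaussian and $k\ge q$. There is $\epsilon_0>0$ such that, if $\epsilon\le\epsilon_0$, then*

$$\frac1{p_d}\|\hat U_d-U_dH_d\|_F^2=O_p\Big\{\frac{\tau_d}{np}+\Big(\frac{\sigma^2}p\Big)^{q+1}\Big\}$$

*for an orthogonal $H_d$. With $k=1$, the bound holds with exponent $2$ in place of $q+1$, whether or not the mode is Gaussian.*

Bounded $\sigma$ and $\tau_d=p_d\sigma^2$ give (2). The floor is dominated by the sampling error for $n\le p_d^3/p$ in (1), for $n\le p_dp$ after projection, and for $n\le p_dp^q$ in (2). The case $k=1$ only recovers the floor of projection and is included for completeness.

For the lower bound, consider factor distributions with

$$\phi(t)=\exp\Big\{-\tfrac12t^{\mathsf T}\Gamma_0t+\int(e^{\iota t^{\mathsf T}x}-1-\iota t^{\mathsf T}x)\,\nu(dx)\Big\},\qquad t\in\mathbb R^r,\tag{4}$$

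where $\Gamma_0$ is symmetric and $\nu$ is a difference of two measures that integrate $\|x\|^2+\|x\|^{q+1}$. Such laws are called quasi-infinitely divisible (Lindner et al., 2018). They include all centred infinitely divisible laws with $q+1$ moments (Sato, 1999, Theorems 8.1 and 25.3), such as independent centred Laplace, gamma or Poisson entries. They also include independent centred Bernoulli$(1/3)$ entries, with $\nu\{j\}=(-1)^{j+1}2^{-j}/j$, $j\ge1$, on each axis.

**Theorem 2 (Minimax lower bounds).** *Fix the law of $\mathcal G$ as in Assumption 1. Let $p_d>r_d$, $\epsilon\le1$ and $\sigma^2\le\tau_d\le\min(5p_d\sigma^2,Kp)$. In each case below, for every estimator $\bar U_d$, some model satisfying Assumptions 1 and 2 has*

$$P\{p_d^{-1}\rho^2(\bar U_d,U_d)\ge c\,\mathcal R\}\ge1/4.$$

*(a) $\mathcal R=\tau_d/(np)$, for every factor law.*

*(b) $\mathcal R=(\sigma^2/p)^2$, if $g$ is sub-Gaussian and mode $d$ is Gaussian.*

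*(c) $\mathcal R=(\sigma^2/p)^{q+1}$, if (4) holds.*

*In (a) and (b), the specific components can be chosen to meet Assumption 3 as well.*

Theorem 1 therefore gives the exact minimax rate, with no logarithmic factors, for each law (4) whose mode $d$ is non-Gaussian. Knowing the factor law would not improve this rate.

**Theorem 3 (Convergence of the spectral estimator).** *Suppose Assumptions 1 and 2 hold and mode $d$ is non-Gaussian. There is $\epsilon_0>0$ such that the following hold for $\epsilon\le\epsilon_0$.*

*(a) With the difference filter and $k\ge q$,*

$$p_d^{-1}\rho^2(\check U_d,U_d)=O_p\{\tau_d/(np)+(\sigma^2/p)^q\}.$$

*(b) With the contour filter and Assumption 3,*

$$p_d^{-1}\rho^2(\check U_d,U_d)=O_p\{\tau_d/(np)\}.$$

For bounded $\sigma$, part (b) deletes the first term of (1). Under Assumptions 1–3 and $\epsilon\le\epsilon_0$, the three theorems give a complete dichotomy. The normalised minimax rate is $\tau_d/(np)$ in a non-Gaussian mode and $\tau_d/(np)+\sigma^4/p^2$ in a Gaussian mode. By the Bernoulli example, no finite number of moments of $\mathcal S_i$ can replace the exponential moment in part (b).

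## 3 | CONSEQUENCES FOR FACTOR ADJUSTMENT

Factor adjustment passes the residual

$$\hat{\mathcal S}_i=\mathcal X_i-\mathcal X_i\times_1\hat A_1\hat A_1^{\mathsf T}\times_2\dots\times_D\hat A_D\hat A_D^{\mathsf T}$$

to a classifier. Let $\mathcal S_i^\circ$ be the residual computed with the true loadings. Replacing one projection at a time gives $\|\hat{\mathcal S}_i-\mathcal S_i^\circ\|_F\le2\|\mathcal X_i\|_F\sum_d\rho(\hat A_d,A_d)$. Since $\|\mathcal X_i\|_F^2=O_p(p)$, Theorem 1 yields, when it applies to every mode,

$$\|\hat{\mathcal S}_i-\mathcal S_i^\circ\|_F^2=O_p\Big\{\frac1n\sum_{d=1}^D\tau_d+\sigma^2\Big(\frac{\sigma^2}p\Big)^q\Big\}.$$

With the estimator of Theorem 3(b), the second term is absent.

This gain requires a change of estimator. Take $D=2$, $r_1=r_2=1$ and a centred uniform factor. Let $w=(A_1+x)/\sqrt2$ for a unit $x\perp A_1$, and give the two classes the patterns $\mathcal S_i=\pm(\sigma/2)wA_2^{\mathsf T}$. Keep $\epsilon\in(0,\epsilon_0]$ fixed.

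Every row of every image is proportional to $A_2^{\mathsf T}$. Hence mode-wise PCA and projected PCA coincide, even if $A_2$ is known. They approach the leading eigenvector of $A_1A_1^{\mathsf T}+(\epsilon^2/4)ww^{\mathsf T}$, whose angle $\theta$ with $A_1$ satisfies $\tan2\theta=\epsilon^2/4$. Both are inconsistent, whereas Theorem 3(b) gives normalised squared error $O_p(1/n)$.

## 4 | CONCLUSION AND DISCUSSION

The bias floor for tensor loadings depends on both the factor distribution and the tails of the specific components. Its normalised order is $(\sigma^2/p)^2$ for Gaussian factors. In a non-Gaussian mode, it is at most $(\sigma^2/p)^{q+1}$, this order is attained under (4), and the floor vanishes under light tails.

Our assumptions include independence across samples and between the two components, which the time series results cited above do not require. We do not claim that they are implied by the assumptions in the supplement of Li et al. (2024). The constants depend on the factor law and may be poor when it is nearly Gaussian. We also leave open whether the exponent $q+1$, rather than $q$, can be attained in polynomial time.

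## APPENDIX A | TECHNICAL LEMMAS

Put $T=\tilde A^{\mathsf T}A$ and $R=A_{-d}^{\mathsf T}\tilde A_{-d}$. Both have norm at most one.

**Lemma 1.** *Under Assumptions 1 and 2, if $\epsilon\le\epsilon_0$ with $\epsilon_0$ small enough, then $\|T^{-1}\|\le2$ and $\|R^{-1}\|\le2$ with probability tending to one.*

*Proof.* Let $\chi_i=1(\|y_i\|\le n^{1/4})$. Since $\mathbb E\|y_i\|^2\le C$, both $\mathbb E\|\tilde\Sigma-\mathbb E\tilde\Sigma\|_F^2$ and $P(\chi_i=0)$ are at most $Cn^{-1/2}$. As $g$ has a fixed square-integrable law, $\mathbb E(g_ig_i^{\mathsf T}\chi_i)\to\Gamma$ uniformly in $i$.

By Cauchy–Schwarz, each of the $r$ rows of $\mathbb E(g_ie_i^{\mathsf T}\chi_i)$ has norm at most $C\epsilon$. The positive semidefinite matrix $\mathbb E(e_ie_i^{\mathsf T}\chi_i)$ has norm at most $\epsilon^2$ and trace at most $K$, so its Frobenius norm is at most $\sqrt K\epsilon$. Thus

$$\|\tilde\Sigma-A\Gamma A^{\mathsf T}\|_F\le C\epsilon+o_p(1).$$

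The mode-$m$ matricisation of $A\Gamma A^{\mathsf T}$ is $A_m\Gamma^{(m)}O^{\mathsf T}$. Here $O$ has orthonormal columns, and the blocks of $\Gamma^{(m)}$ are the covariances of $\mathcal G^{(m)}$ with the entries of $g$. If $u^{\mathsf T}\Gamma^{(m)}=0$, then $u^{\mathsf T}\mathcal G^{(m)}$ has zero variance, so $u=0$. Hence $\Gamma^{(m)}$ has rank $r_m$.

Weyl's inequality and (3) give $\rho(\tilde A_m,A_m)\le C\epsilon+o_p(1)$. The result follows because singular values multiply under Kronecker products. ∎

Write $M(z)=\mathbb Ee^{z^{\mathsf T}g}$ and $\Psi(z)=\mathbb E(\mathcal G^{(d)}e^{z^{\mathsf T}g})/M(z)$ where they are defined. For $v=uw^{\mathsf T}$, we have $u^{\mathsf T}\Psi w=\partial_vM/M$.

**Lemma 2.** *For centred sub-Gaussian $g$ and $v\ne0$, the following are equivalent:*

1. *$v$ is a Gaussian direction;*
2. *for every $a\in\mathbb R^r$, the entire function $x\mapsto M(a+xv)$ has no zero;*
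3. *$\partial_vM(z)=(v^{\mathsf T}\Gamma z)M(z)$ on $\mathbb C^r$.*

*Proof.* Under statement 1, analytic continuation gives $\partial_vM=PM$ on $\mathbb C^r$ for a polynomial $P$. Hence $M(a+xv)=M(a)\exp\int_0^xP(a+sv)\,ds\ne0$, which is statement 2.

Assume statement 2. By Hadamard's theorem, an entire function of order at most two without zeros is the exponential of a quadratic. For real $a$ and $x$, therefore,

$$\log M(a+xv)=\log M(a)+x\beta_1(a)+x^2\beta_2(a),\qquad\beta_1=\partial_v\log M.$$

The left side is convex in $a$. Dividing by $x^2$ and letting $x\to\infty$ shows that $\beta_2$ is convex and at most $C_g\|v\|^2$ on $\mathbb R^r$. It is therefore constant.

It follows that $\log M+x\beta_1$ is convex for every $x$. Dividing by $|x|$ and letting $x\to\pm\infty$ shows that $\beta_1$ is affine. Since $\beta_1(0)=0$ and $\nabla\beta_1(0)=\Gamma v$, statement 3 holds on $\mathbb R^r$, and hence on $\mathbb C^r$. Statement 3 clearly implies statement 1. ∎

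Fix $\varrho\in(0,1/4]$ such that $|\phi(t)-1|\le1/2$ for $\|t\|\le2\varrho$. On this ball, $\psi$ has bounded derivatives up to order two.

**Lemma 3.** *Let Assumption 1 hold.*

*(a) Suppose mode $d$ is non-Gaussian or $k=1$. There is $\gamma>0$ such that, for every unit $u$, some unit $w$ and some $a,b$ with all nodes in $\{\|t\|<\varrho\}$ satisfy $|\Delta_{a,b}\partial_v\psi|\ge\gamma$, where $v=uw^{\mathsf T}$.*

*(b) Suppose mode $d$ is non-Gaussian and $g$ is sub-Gaussian. For every unit $u$, there are real $a,b$ such that $M(a+xb)\ne0$ on $|x|=1$ and $u^{\mathsf T}\oint_{|x|=1}\Psi(a+xb)\,dx\ne0$.*

*Proof.* (a) A continuous function whose $k$th differences all vanish in a ball is a polynomial of degree below $k$ there. Indeed, on smaller balls its mollifications have vanishing $k$th derivatives in every direction, so they are such polynomials, and so is their limit.

Suppose all the stated differences vanish for some $u$. Then every $v=uw^{\mathsf T}$ is a Gaussian direction, so the mode is Gaussian. If $k=1$, each $\partial_v\psi$ is constant, so $v^{\mathsf T}\Gamma v=0$ for all $w$, contrary to Assumption 1.

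Thus the supremum of $|\Delta_{a,b}\partial_v\psi|$ over $w,a,b$ is positive for each $u$. It is lower semicontinuous in $u$, and so has a positive minimum on the unit sphere. Take $\gamma$ to be half of this minimum.

(b) Choose $v=uw^{\mathsf T}$ that is not a Gaussian direction. By Lemma 2, $x\mapsto M(a+xv)$ has a zero for some real $a$. Choose $s>0$ so that the circle $|x|=s$ passes through no zero and encloses $j\ge1$ zeros, counted with multiplicity. With $b=sv$, the argument principle gives

$$\frac1{2\pi\iota}\oint_{|x|=1}u^{\mathsf T}\Psi(a+xb)w\,dx=\frac js\ne0.\qquad∎$$

## APPENDIX B | PROOFS OF THE THEOREMS

For Theorems 1 and 3, we condition on the odd-indexed observations and work on the event of Lemma 1. For even $i$,

$$f_i=Tg_i+\xi_i,\qquad Z_i=A_d\mathcal G_i^{(d)}R+E_i,$$

where $\xi_i=\tilde A^{\mathsf T}e_i$ and $E_i=p^{-1/2}\mathcal S_i^{(d)}\tilde A_{-d}$. The pair $(\xi_i,E_i)$ is independent of $g_i$. Both $t^{\mathsf T}\xi_i$ and $\langle V,E_i\rangle$ are linear functionals of $e_i$, so Assumption 2 gives

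$$\|t^{\mathsf T}\xi_i\|_{L^q}\le\epsilon\|t\|,\qquad\|\langle V,E_i\rangle\|_{L^q}\le\epsilon\|V\|_F,\qquad\mathbb E\|E_i\|_F^2\le rn\eta^2.\tag{5}$$

### B.1 | Proof of Theorem 1

Let $\kappa=\min(k,q)$. Both assertions follow if we show that $\rho(\hat A_d,A_d)=O_p(\eta+\epsilon^{\kappa+1})$.

Put $\beta(V)=A_d^{\mathsf T}VR^{\mathsf T}$, regarded as a vector in $\mathbb R^r$. By independence,

$$\varphi_V(t):=\mathbb E\hat\varphi_V(t)=\phi\{T^{\mathsf T}t+\beta(V)\}L_V(t),\qquad L_V(t)=\operatorname{avg}\mathbb Ee^{\iota t^{\mathsf T}\xi_i+\iota\langle V,E_i\rangle}.$$

If $F=e^\ell$ and $F'=e^{\ell'}$ at the nodes, then

$$\mathcal C_{a,b}(F,F')=\Pi_1(F)\Pi_0(F')\big[\exp\{\Delta_{a,b}(\ell-\ell')\}-1\big].\tag{6}$$

**Step 1: Sampling error.** Let $\mathcal Z$ be the supremum of $|\hat\varphi_V(t)-\varphi_V(t)|$ over $\|t\|\le k+1$, $\|V\|_F\le1/h$ and $\|\beta(V)\|\le1$.

We use symmetrisation and contraction (Ledoux & Talagrand, 1991, Lemma 6.3 and Theorem 4.12). For independent vectors $Y_i$, independent random signs $\varsigma_i$ and a 1-Lipschitz $F$ with $F(0)=0$, they give

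$$\mathbb E\sup_\lambda\Big|\sum_i\{F(\lambda^{\mathsf T}Y_i)-\mathbb EF(\lambda^{\mathsf T}Y_i)\}\Big|\le4\,\mathbb E\sup_\lambda\Big|\sum_i\varsigma_i\lambda^{\mathsf T}Y_i\Big|,$$

where $\lambda$ ranges over a bounded set. Apply this with $F=\sin$ and $F=\cos-1$ to the phase $\{T^{\mathsf T}t+\beta(V)\}^{\mathsf T}g_i+t^{\mathsf T}\xi_i+\langle V,E_i\rangle$. By (5),

$$\mathbb E\mathcal Z\le C\,\mathbb E\big(\|\operatorname{avg}\varsigma_ig_i\|+\|\operatorname{avg}\varsigma_i\xi_i\|+h^{-1}\|\operatorname{avg}\varsigma_iE_i\|_F\big)\le C(n^{-1/2}+\eta/h).$$

The choice of $h$ ensures $\eta/h\le\max(n^{-1/2},\sqrt\eta)\to0$ and $hn^{-1/2}\le9\eta$. Consequently,

$$\mathcal Z=o_p(1),\qquad h\mathcal Z=O_p(\eta).\tag{7}$$

Each of the two terms of $\mathcal C_{a,b}$ has $2^k$ factors of modulus at most one. For the $V$ above and $\|a\|,\|b\|\le1$, replacing $\hat\varphi$ by $\varphi$ therefore changes $\mathcal C_{a,b}$ by at most $2^{k+1}\mathcal Z$.

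**Step 2: The specific components.** For $\|t\|\le k+1$ and $\|V\|_F\le1/h$, (5) gives $|L_V(t)-1|\le(k+1)\epsilon+1/8\le1/4$ when $\epsilon_0$ is small. We claim that the principal logarithm satisfies

$$|\Delta_{a,b}\log L_V|\le C\epsilon^\kappa\qquad\text{for }\|a\|,\|b\|\le1.\tag{8}$$

Define $L_V^\circ$ by replacing $\xi_i$ with $\xi_i^\circ=\xi_i1(\|\xi_i\|\le1)$. Then $|L_V^\circ-1|\le1/4$ as well, and Markov's inequality gives $|L_V-L_V^\circ|\le C\epsilon^q$. For $1\le j\le k$, the $j$th derivative of $x\mapsto L_V^\circ(a+xb)$ is bounded by

$$\operatorname{avg}\mathbb E\|\xi_i^\circ\|^j\le C\epsilon^{\min(j,q)}.$$

The $k$th derivative of its logarithm is a finite linear combination of products of such derivatives, divided by powers of $L_V^\circ$. The orders $j_l$ in each product sum to $k$, so $\sum_l\min(j_l,q)\ge\kappa$. Up to sign, a $k$th difference is an average of the $k$th derivative over $[0,k]$. This proves (8).

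**Step 3: The contrast at the truth.** If $A_d^{\mathsf T}V=0$, then $\beta(V)=0$. The factors involving $\phi$ are then common to both terms of $\mathcal C_{a,b}(\varphi_V,\varphi_0)$. By (6) and (8),

$$|\mathcal C_{a,b}(\varphi_V,\varphi_0)|\le|\mathcal C_{a,b}(L_V,L_0)|\le C\epsilon^\kappa.$$

Hence

$$\mathcal Q(\hat A_d)\le\mathcal Q(A_d)\le C(\epsilon^\kappa+\mathcal Z).\tag{9}$$

**Step 4: The contrast away from the truth.** Let $\vartheta=\|(I-\hat A_d\hat A_d^{\mathsf T})A_d\|$, and assume $\vartheta>0$. The leading singular vectors of this matrix are unit vectors $x,u$ with $\hat A_d^{\mathsf T}x=0$ and $A_d^{\mathsf T}x=\vartheta u$.

For this $u$, take $w$, $v=uw^{\mathsf T}$ and a pair $(a_0,b_0)$ from Lemma 3(a). Both $a_0$ and $b_0$ have norm at most $1/2$. For a small constant $s_0\le\varrho$, set

$$s=\min\{\vartheta/(2h),s_0\},\qquad V=(s/\vartheta)\,x(R^{-1}w)^{\mathsf T},\qquad a=T^{-\mathsf T}a_0,\qquad b=T^{-\mathsf T}b_0.$$

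These are admissible in $\mathcal Q(\hat A_d)$. Moreover $\beta(V)=sv$, so Step 1 covers this $V$. Taylor's theorem and (8) give

$$\begin{aligned}\Delta_{a,b}(\log\varphi_V-\log\varphi_0)&=\Delta_{a_0,b_0}\{\psi(\cdot+sv)-\psi\}+O(\epsilon^\kappa)\\&=s\,\Delta_{a_0,b_0}\partial_v\psi+O(s^2+\epsilon^\kappa).\end{aligned}$$

For small $s_0$ and $\epsilon_0$, the modulus of this quantity lies between $\gamma s/2-C\epsilon^\kappa$ and $1/2$. At the nodes, $|\varphi_V|$ and $|\varphi_0|$ are at least $3/8$. Since $|e^z-1|\ge|z|/2$ for $|z|\le1/2$, (6) yields

$$\mathcal Q(\hat A_d)\ge cs-C(\epsilon^\kappa+\mathcal Z).$$

Together with (9), this gives $s\le C(\epsilon^\kappa+\mathcal Z)$. Decrease $\epsilon_0$ so that $C\epsilon_0^\kappa<s_0/2$. By (7), $s<s_0$ with probability tending to one, and on that event

$$\vartheta=2hs\le Ch\epsilon^\kappa+Ch\mathcal Z.$$

Finally, $h\mathcal Z=O_p(\eta)$ and

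$$h\epsilon^\kappa\le8\epsilon^{\kappa+1}+\sqrt\eta\,\epsilon^\kappa\le9\epsilon^{\kappa+1}+\eta.$$

Since $\rho(\hat A_d,A_d)\le\sqrt{2r_d}\,\vartheta$, the proof is complete. ∎

### B.2 | Proof of Theorem 2

The loadings of the other modes stay fixed, and the $e_i$ are identically distributed. Write $P_{\mathcal W}$ for the projection onto a subspace $\mathcal W$.

**Part (a).** Let $m=\min(p_d-r_d,\lfloor\tau_d/\sigma^2\rfloor)$. Then $m\ge1$ and $c\tau_d/\sigma^2\le m\le\tau_d/\sigma^2$. Fix orthonormal $x_1,\dots,x_{r_d+m}\in\mathbb R^{p_d}$. For $\theta\in\mathbb R^m$ with $\|\theta\|\le\delta\le1/2$, let $A_d(\theta)$ have columns $x_1,\dots,x_{r_d-1}$ and

$$(1-\|\theta\|^2)^{1/2}x_{r_d}+\sum_{j=1}^m\theta_jx_{r_d+j}.$$

Any two such last columns have positive inner product, so

$$\|\theta-\theta'\|\le\rho\{A_d(\theta),A_d(\theta')\}=\|A_d(\theta)-A_d(\theta')\|_F\le2\|\theta-\theta'\|.$$

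Let $\mathcal W$ be the tensor product of $\operatorname{span}(x_j)$ with the other loading spaces. Its dimension is at most $2rm$. Take $e_i\sim N(0,c_1\epsilon^2P_{\mathcal W})$. Then $\mathbb E\|\mathcal S_i\|_F^4\le3(2c_1r\tau_d)^2$, and all the conditions on $\mathcal S_i$ hold for small $c_1$.

Revealing the factors can only increase Kullback–Leibler divergence. The divergence between any two of these sample distributions is therefore at most $Cn\delta^2/\epsilon^2$. By a volume argument, the ball of radius $\delta$ contains $4^m$ points separated by $\delta/4$.

Take $\delta^2=c_2m\epsilon^2/n$, which is of order $\eta^2$ and at most $c_2K$. For small $c_2$, Fano's inequality shows that every test among these points errs with average probability at least

$$1-\frac{Cc_2m+\log2}{m\log4}\ge\frac14.$$

An estimator within distance less than $\delta/8$ of $A_d(\theta)$ identifies $\theta$. This proves (a).

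**A common construction for (b) and (c).** For a unit $u\in\mathbb R^{r_d}$, a unit $x_0$ with $A_d^{\mathsf T}x_0=0$, and $0<\theta\le1$, put

$$A_d'=A_d+\{(\cos\theta-1)A_du+(\sin\theta)x_0\}u^{\mathsf T}.$$

Let $A'$ be the corresponding Kronecker product. Then $\|A'-A\|\le\theta$ and $\rho(A_d',A_d)=2\sin(\theta/2)\ge\theta/2$. The columns of $A$ and $A'$ span a space $\mathcal W$ of fixed dimension $r+r/r_d$.

It suffices to find admissible $e,e'$, independent of $g$, such that $Ag+e$ and $A'g+e'$ have the same law. Every estimator of $A_d$ then has error at least $\theta/4$, with probability at least $1/2$, in one of the two models.

**Part (b).** Take $u$ from the definition of a Gaussian mode. For each $t$, the vector $(A'-A)^{\mathsf T}t$ has the form $uw^{\mathsf T}$. By Lemma 2, $M(z)e^{-z^{\mathsf T}\Gamma z/2}$ is constant along such directions. Hence

$$\phi(A^{\mathsf T}t)\,e^{t^{\mathsf T}A\Gamma A^{\mathsf T}t/2}=\phi(A'^{\mathsf T}t)\,e^{t^{\mathsf T}A'\Gamma A'^{\mathsf T}t/2}.$$

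Set $\Omega=c_1\epsilon^2P_{\mathcal W}$ and $\Omega'=\Omega+A\Gamma A^{\mathsf T}-A'\Gamma A'^{\mathsf T}$. If $\theta=c_2\epsilon^2$ with $2\|\Gamma\|c_2\le c_1$, then $0\preceq\Omega'\preceq2\Omega$. For small $c_1$, both $e\sim N(0,\Omega)$ and $e'\sim N(0,\Omega')$ are admissible. The display shows that the two observation laws coincide.

**Part (c).** We represent the change in the factor's Lévy measure, at low frequencies, by rare jumps in the specific components. Take any unit $u$, and let $\alpha=c_1\epsilon\le1$ and $\theta=\alpha^{q+1}$.

Fix a real Schwartz function $\Phi$ on $\mathcal W$ with $\int e^{\iota t^{\mathsf T}y}\Phi(y)\,dy=1$ for $\|t\|\le1$. Put $\Phi_\alpha(y)=\alpha^{-\dim\mathcal W}\Phi(y/\alpha)$ and define

$$\begin{aligned}F_x(y)&=\Phi_\alpha(y-A'x)-\Phi_\alpha(y-Ax)+(A'x-Ax)^{\mathsf T}\nabla\Phi_\alpha(y),\\ \lambda(y)&=\tfrac12\operatorname{tr}\{(A'\Gamma_0A'^{\mathsf T}-A\Gamma_0A^{\mathsf T})\nabla^2\Phi_\alpha(y)\}+\int F_x(y)\,\nu(dx).\end{aligned}$$

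With $z_s=(1-s)Ax+sA'x$, we have $\|z_s\|\le\|x\|$ and

$$F_x(y)=-\int_0^1(A'x-Ax)^{\mathsf T}\{\nabla\Phi_\alpha(y-z_s)-\nabla\Phi_\alpha(y)\}\,ds.$$

Bound the difference of gradients by the mean value theorem if $\|x\|\le\alpha$, and by the triangle inequality otherwise. For $j\in\{0,q\}$, this gives

$$\int\|y\|^j|F_x(y)|\,dy\le\frac{C\theta\|x\|}{\alpha}\min\Big(1,\frac{\|x\|}\alpha\Big)(\alpha+\|x\|)^j\le\frac{C\theta}{\alpha}\|x\|^2(\alpha+\|x\|)^{j-1}.$$

The corresponding integral of the first term of $\lambda$ is at most $C\theta\alpha^{j-2}$. The moment condition on $\nu$ now yields, for small $c_1$,

$$\int|\lambda|\le\frac{C\theta}{\alpha^2}=C\alpha^{q-1}\le1,\qquad\int\|y\|^q|\lambda(y)|\,dy\le\frac{C\theta}\alpha=C\alpha^q.\tag{10}$$

By Fubini's theorem and (4), $\int\lambda=0$ and

$$\exp\int e^{\iota t^{\mathsf T}y}\lambda(y)\,dy=\frac{\phi(A'^{\mathsf T}t)}{\phi(A^{\mathsf T}t)}\qquad\text{for }t\in\mathcal W,\ \|t\|\le1/\alpha.\tag{11}$$

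Let $Y_+$ and $Y_-$ be compound Poisson vectors whose intensities are the positive and negative parts of $\lambda$. These parts have equal mass, so the ratio of the characteristic functions of $Y_+$ and $Y_-$ is the left side of (11). A Poisson variable with mean $m\le1$ has $q$th moment at most $Cm$. Conditioning on the number of jumps and using Minkowski's inequality and (10), we obtain $\mathbb E\|Y_\pm\|^q\le C\alpha^q$.

Let $\zeta$ be a random vector in $\mathcal W$ with all moments finite whose characteristic function vanishes outside the unit ball. Its density can be taken proportional to the squared modulus of the Fourier transform of a smooth function supported in the ball of radius $1/2$. With independent summands, set

$$e=\alpha\zeta+Y_+,\qquad e'=\alpha\zeta+Y_-.$$

Both $\|e\|$ and $\|e'\|$ have $L^q$ norm at most $C\alpha\le\epsilon$ for small $c_1$, so Assumption 2 holds.

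The vectors $Ag+e$ and $A'g+e'$ lie in $\mathcal W$. Their characteristic functions agree for $\|t\|\le1/\alpha$ by (11), and both vanish on the rest of $\mathcal W$. Their laws therefore coincide, while $\theta=(c_1\epsilon)^{q+1}$. ∎

### B.3 | Proof of Theorem 3

In part (a), all arguments $z$ are purely imaginary. In part (b), they are complex. Define

$$L(z)=\operatorname{avg}\mathbb Ee^{z^{\mathsf T}\xi_i},\qquad W(z)=\operatorname{avg}\mathbb E(E_ie^{z^{\mathsf T}\xi_i}),\qquad\Theta=W/L.$$

If $\epsilon\|z\|$ is below a small constant, then $\mathbb E|e^{z^{\mathsf T}\xi_i}|^4\le2$. Cauchy–Schwarz and (5), applied to $z^{\mathsf T}\xi_i$ and to $\langle V,E_i\rangle$ with $\|V\|_F=1$, then give

$$|L(z)-1|\le1/2,\qquad\|\Theta(z)\|_F\le C\epsilon.\tag{12}$$

By independence, $\mathbb E\hat M(z)=M(T^{\mathsf T}z)L(z)$. When this is nonzero,

$$\frac{\mathbb E\operatorname{avg}(Z_ie^{z^{\mathsf T}f_i})}{\mathbb E\hat M(z)}=A_d\Psi(T^{\mathsf T}z)R+\Theta(z).\tag{13}$$

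For bounded $z$ and small $\epsilon_0$, the numerator and denominator of $\hat\Psi(z)$ have mean squared deviation $O(1/n)$.

**Step 1: The search stops at a bounded level.** Let $\Lambda^*$ be the difference filter in part (a). In part (b), let $\Lambda^*_{a,b}F=(2\pi\iota)^{-1}\oint_{|x|=1}F(a+xb)\,dx$, for which the contour filter is a Riemann sum.

By Lemma 3, no unit $u$ annihilates all the well-defined matrices $\Lambda^*_{a,b}\Psi$. We can therefore fix at most $r_d$ pairs $(a_j,b_j)$ such that the real and imaginary parts of $\Lambda^*_{a_j,b_j}\Psi$ form a matrix $B_*$ of rank $r_d$. Their nodes or circles form a compact set on which $|M|\ge8c_*$ for some $c_*>0$.

Since $\|T^{-1}\|\le2$, every sufficiently large level $J$ contains grid pairs whose images under $T^{\mathsf T}$ are within $C/J$ of $(a_j,b_j)$. For each node $z$ of these pairs, $T^{\mathsf T}z$ is within $C/J$ of the corresponding node $z_*$. There are $O(\log n)$ such nodes, and their norms are bounded independently of $J$.

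Apply Chebyshev's inequality, a union bound, (12), (13) and uniform continuity. For large fixed $J$, with probability tending to one, $|\hat M(z)|\ge c_*$ at all these nodes. Uniformly over them,

$$\|\hat\Psi(z)-A_d\Psi(z_*)R\|_F\le\delta_J+C\epsilon+o_p(1),$$

where $\delta_J\to0$ is deterministic.

Thus $\hat B_J$ contains a column submatrix within $C(\delta_J+\epsilon)+o_p(1)$ of $A_dB_*(I\otimes R)$. The $r_d$th singular value of the latter is at least $s_{r_d}(B_*)/2$, and adding columns cannot decrease singular values. For a large constant $J_0$ and small $\epsilon_0$, the search therefore stops by level $J_0$ with probability tending to one. Decrease $\epsilon_0$ so that (12) holds on $\|z\|\le(k+4)J_0$.

**Step 2: Sampling error.** Let $P_\perp=I-A_dA_d^{\mathsf T}$. At a retained node of any level $J\le J_0$,

$$P_\perp\{\hat\Psi(z)-\Theta(z)\}=\hat M(z)^{-1}P_\perp\operatorname{avg}\big[\{E_i-\Theta(z)\}e^{z^{\mathsf T}f_i}\big].$$

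The average has expectation $M(T^{\mathsf T}z)\{W(z)-\Theta(z)L(z)\}=0$. Its expected squared norm is at most $C\eta^2$. This follows from (5) and (12) in part (a). In part (b), we also use Cauchy–Schwarz and the fourth moment bound in Assumption 3.

At retained nodes $|\hat M|^{-1}\le J_0$. The absolute weights of each filter sum to one, and the number of pairs is bounded. Hence, over all retained pairs at these levels,

$$\max\|P_\perp\Lambda_{a,b}(\hat\Psi-\Theta)\|_F=O_p(\eta).$$

**Step 3: Bias.** For part (a), replace $\xi_i$ by $\xi_i^\circ$ as in Section B.1, obtaining $L^\circ$ and $W^\circ$. For $\|V\|_F=1$ and $0\le j\le k$, Hölder's inequality gives

$$\mathbb E|\langle V,E_i\rangle|1(\|\xi_i\|>1)\le C\epsilon^q,\qquad\mathbb E|\langle V,E_i\rangle|\,\|\xi_i^\circ\|^j\le C\epsilon^{1+\min(j,q-1)}.$$

The replacement therefore changes $\Theta$ by at most $C\epsilon^q$. Along $x\mapsto\iota(a+xb)$, the $j$th derivatives of $W^\circ$ and $1/L^\circ$ are bounded by $C\epsilon^{1+\min(j,q-1)}$ and $C\epsilon^{\min(j,q)}$, respectively. Since $k\ge q$, Leibniz's rule bounds the $k$th derivative of $W^\circ/L^\circ$ by $C\epsilon^q$. Thus $\|\Lambda_{a,b}\Theta\|_F\le C\epsilon^q$.

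For part (b), $x\mapsto\Theta(a+xb)$ is holomorphic on a neighbourhood of $|x|\le3$ and bounded by $C\epsilon$ on that disc. Its $j$th Taylor coefficient has norm at most $C\epsilon3^{-j}$. The contour filter retains only the coefficients with $j=N-1,2N-1,\dots$, so

$$\|\Lambda_{a,b}\Theta\|_F\le C\epsilon3^{-N}\le C\epsilon/n\le C\eta.$$

At the stopping level, $\|P_\perp\hat B_J\|_F$ is therefore $O_p(\eta+\epsilon^q)$ in part (a) and $O_p(\eta)$ in part (b). Since $s_{r_d}(\hat B_J)\ge1/J_0$ with probability tending to one, (3) completes the proof. ∎
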